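# Elenchos: Auditing Omniscient Byzantine Workers without Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training can be derailed by workers that return arbitrary (*Byzantine*) results to the *parameter server* (PS). Spot checks are a cheap defense as long as the adversary cannot predict them. Against an *omniscient* adversary, schemes such as Aspis replicate every gradient instead. We show that this replication is unnecessary.

In our protocol, *Elenchos*, the reported gradients determine which of them are checked. Any lie that shifts their average sends a check onto a false report, even if the adversary knows all data and all random choices in advance. Consider $K$ workers, of which $q<K/2$ are Byzantine, each with time for $n$ gradients in dimension $d$. For $n$ large compared with $d+q$, the PS recovers the average of $(1-o(1))(K-q)n$ bounded gradients with error $\tilde O((d+q)/(Kn))$. This batch size is optimal, and for $d\le q$ the error is optimal up to logarithms. Hence, for large $n$, omniscient Byzantine workers cost no more accuracy than crashed workers, including the leading constant. A variant attains the fault-free rate $O(1/\sqrt{Kn})$ in every dimension once $n\ge\tilde\Omega(K)$. We also prove that for $q=\Theta(K)$ no scheme that reacts only to disagreements can attain this rate.

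## 1 Introduction

Large models are trained on clusters in which a PS maintains the parameters and $K$ workers evaluate gradients. If each worker handles $n$ samples, the error of the batch gradient falls from about $1/\sqrt n$ to about $1/\sqrt{Kn}$. This speedup is the reason for using the cluster.

Byzantine workers threaten the speedup. Robust aggregation bounds their influence but leaves a bias of order $q/(K\sqrt n)$ [Yin et al., 2018]. Randomized checks can expose them, provided that they do not know what will be checked. Konstantinidis and Ramamoorthy [2021b] therefore study an omniscient adversary, which selects its workers with full knowledge of the assignment and the defense. Their scheme Aspis gives each task to $r$ workers and tests the copies for consistency. It multiplies the computation by $r$, and a fraction of order $(2q/K)^r$ of the tasks can still be corrupted.

This raises the question of how much computation omniscience really costs. Leaving most gradients unchecked looks hopeless, since the adversary can lie exactly where nobody looks. That argument assumes that the locations of the checks do not depend on the lies. We remove this assumption.

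### 1.1 Contributions

We present Elenchos, a detection scheme with no hidden or fresh randomness, no cryptographic assumption and no gradient computation at the PS. Write $N=Kn$.

(i) Elenchos recovers the true batch gradient with error $\tilde O((d+q)/N)$, while checks take an arbitrarily small fraction of the time (Theorem 1). Every protocol has error $\Omega(q/N)$ (Theorem 2).

(ii) For i.i.d. samples and large $n$, the minimax mean squared error is $(1+o(1))/((K-q)n)$, as if the adversaries had merely crashed (Corollary 1). Up to a constant factor, this holds in all dimensions once $n\ge K\,\mathrm{polylog}\,N$ (Theorem 4). For $q=\Theta(K)$, that threshold is optimal up to logarithms.

(iii) The checks must depend on the reported values. Let $q=\Theta(K)$, and consider schemes that change their assignment only after a disagreement. They have error $\Omega(1/\sqrt n)$ at constant redundancy and $\Omega(\sqrt{\ln K/N})$ at any redundancy (Theorem 3).

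(iv) One published seed protects an entire training run. For strongly convex losses, every attacked iterate stays close to the fault-free iterate (Corollary 2).

We count gradient evaluations. Elenchos also needs many rounds, per-sample reports and a polynomial-time search at the PS (Appendix A.1).

### 1.2 Related Work

The first line of work is *robust aggregation* of disjoint data. Yin et al. [2018] prove that the bias above is unavoidable in that setting, and Zhu et al. [2023] improve the dependence on the dimension. We use an estimator of Diakonikolas et al. [2020] in Theorem 4.

The second line is *redundancy*. DRACO [Chen et al., 2018] recovers the batch gradient exactly with $r=2q+1$. Interaction and gradient computations at the PS reduce this to $q+1$ [Hofmeister et al., 2024]. Smaller $r$, with a residual error, is used by DETOX [Rajput et al., 2019], ByzShield [Konstantinidis and Ramamoorthy, 2021a], Aspis and its extension [Konstantinidis et al., 2022], and Li et al. [2026].

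The third line is *detection by random checks* [Gupta and Vaidya, 2019; Gorbunov et al., 2022]. It is the closest to our work in cost, but it relies on checks that the adversary cannot foresee. We borrow from it the practice of settling a disagreement by recomputation and expelling the loser.

Our certificates adapt the *Telescope* construction of Chaidos et al. [2024], a descendant of the set-size protocol of Goldwasser and Sipser [1986]. There, a prover shows that it holds many valid items by revealing a few. We need certificates to exist, and to be efficiently computable, for *every* table of reports at once, including tables chosen after the hash functions. The PS can then run the prover on untrusted reports in order to locate lies. Our last decoding step is the $\ell_1$ method of Candès and Tao [2005] and Dwork et al. [2007].

## 2 Distributed Training Formulation

Let $l_i(\mathbf w)$ be the loss on sample $i$, with $\mathbf w\in\mathbb R^d$. An iteration of mini-batch SGD needs the average
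$$\bar{\mathbf g}=\frac1b\sum_{i=1}^b\mathbf g_i,\qquad \mathbf g_i=\nabla l_i(\mathbf w).$$
We assume $\|\mathbf g_i\|\le1$ in the Euclidean norm. The symbols $C,C_0,C_1,\dots$ and $c_0$ denote positive absolute constants.

**Task assignment:** In each round, the PS sends every worker a list of samples, and an honest worker returns their gradients. A missing reply is read as zero. The time of a round is the length of its longest list. A protocol *has time $n$* if these times always sum to at most $n$. As in Aspis, honest copies of a gradient are identical.

**Adversary model:** All random choices of the PS form a *seed*, drawn beforehand and independently of the batch. The adversary sees the seed and all gradients. It then chooses at most $q$ workers, where $1\le q<K/2$, and controls their replies. Its computing power is unlimited, and it may choose new workers in each iteration.

**Metrics:** For an output $\hat{\mathbf g}$, the *batch error* is $\|\hat{\mathbf g}-\bar{\mathbf g}\|$. If the gradients are i.i.d. with mean $\boldsymbol\mu$, the *population error* is $\|\hat{\mathbf g}-\boldsymbol\mu\|$. Both are taken under the worst attack for the realized seed and gradients.

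## 3 Task Assignment

Elenchos first splits the batch evenly, without redundancy. The worker that receives sample $i$ is its *owner*, and the owners' replies form a table $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_b$. All workers start out *active*.

Checks are carried out by *committees*, which are drawn in groups as part of the seed. To draw a group of $f$ committees of size at most $r$, give each worker $\lceil rf/K\rceil$ seats. Each committee then takes $r$ uniformly random seats, without replacement across the group. Different groups are independent.

Fix $q$ workers and $k$ committees. The probability that all $rk$ seats belong to these workers is at most $(q/K)^{rk}\le2^{-rk}$. So, with $f_{\rm tot}$ committees in all,
$$\Pr[\text{some set of $q$ workers contains $k$ committees}]\le\binom Kq\binom{f_{\rm tot}}k2^{-rk}.\tag{1}$$

When two active workers disagree on a sample, the PS can *arbitrate*. It sends that one sample to all workers, takes the majority value, and expels every worker that reported another value. This takes one unit of time. It expels at least one active adversary and no honest worker, so it happens at most $q$ times.

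## 4 Adversarial Detection

### 4.1 Certificates

Consider a scalar table $a\in[-1,1]^b$ with mean $\bar a$, where $b\ge3$. Fix $\gamma,\beta\in(0,1/2]$ and set
$$\ell=\Big\lceil\frac{C_0}\gamma\ln\frac b{\gamma\beta}\Big\rceil,\qquad Z=\Big\lceil\frac{4\ell}{\gamma^2}\Big\rceil,\qquad J=\Big\lceil b\log_2\frac4\gamma+\log_2\frac1\beta\Big\rceil .$$
For $\rho\in[J]$ and $t\in[\ell]$, the seed specifies the hash function
$$h_{\rho,t}(i_0,\dots,i_t)=\Big(\theta_{\rho,t}+\sum_{s=0}^t\theta_{\rho,t,s}\,i_s\Big)\bmod1,$$
where all the $\theta$'s are independent and uniform on $[0,1)$.

A *certificate* for the table $a$ and a claim $c\in[-1,1]$ is a tuple $(\rho,i_0,i_1,\dots,i_\ell)\in[J]\times[Z]\times[b]^\ell$ such that
$$h_{\rho,t}(i_0,\dots,i_t)<\frac1b\Big(1+2\gamma+\frac{a_{i_t}-c}2\Big),\qquad t=1,\dots,\ell.\tag{2}$$
Its validity depends only on the entries $a_{i_1},\dots,a_{i_\ell}$.

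**Example 1.** Let the claim be $c=0$. If $\bar a=0$, a prefix has $1+2\gamma$ valid extensions on average, and long sequences survive. If $\bar a=-6\gamma$, the average is $1-\gamma$, and they die out.

**Lemma 1.** *For sufficiently large $C_0$, the following hold.*

*(a) With probability at least $1-\beta$, a deterministic polynomial-time search finds a certificate for $(a,\bar a)$ for every $a\in[-1,1]^b$ simultaneously.*

*(b) For each fixed $a$, with probability at least $1-\beta$, no claim $c\ge\bar a+6\gamma$ has a certificate.*

The proof is in Appendix A.2.

**Remark 1.** Part (a) applies to the reported table, however it was chosen. Part (b) applies to the true table. If the reported mean is too large by $6\gamma$, the PS finds a certificate for it, and this certificate cannot be valid for the true table. It must therefore contain a false report. Knowing the hash functions does not help the adversary avoid this.

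### 4.2 The Protocol

Algorithm 1 audits the table along $m$ directions. They are the rows $\mathbf u_j$ of a matrix $U\in\mathbb R^{m\times d}$ with independent standard Gaussian entries, which is part of the seed. The seed also contains $m+q$ groups of $2\ell$ committees. The parameters $m,M,\gamma,r$ are set in Appendix A.3.

> **Algorithm 1: Elenchos aggregation**
>
> 1. Split the batch evenly and collect the table $(\tilde{\mathbf g}_i)$.
> 2. For $j=1,\dots,m$, repeat the following *attempt* until it succeeds.
>    - (a) Let $\tilde a_i$ be $\langle\mathbf u_j,\tilde{\mathbf g}_i\rangle/M$ clipped to $[-1,1]$, and let $c$ be the mean of $\tilde a$.
>    - (b) Find certificates for $(\tilde a,c)$ and $(-\tilde a,-c)$. If the search fails, stop and output $\mathbf 0$.
>    - (c) Take the next unused group of committees. Send each of the $2\ell$ certificate samples to the active members of its own committee.
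>    - (d) If all replies match the table, the attempt succeeds. Record $y_j=Mc$.
>    - (e) Otherwise arbitrate one disputed sample. Give the samples owned by expelled workers, one by one, to an active worker that owns the fewest. Collect their new table entries.
> 3. Find a minimizer of $\|U\mathbf g-\mathbf y\|_1$ and output its projection $\hat{\mathbf g}$ onto the unit ball.

Two features keep the cost proportional to $d+q$. First, a recorded value $y_j$ is a statement about the *true* gradients, so it need not be audited again when the table changes. Second, step 3 tolerates $q$ wrong values, so committees of logarithmic size suffice. We obtain the following theorem (see Appendix A.3 for the proof).

**Theorem 1.** *Let $\varepsilon,\beta\in(0,1/2]$, $L=\ln(N/\beta)$ and $D=d+q+L$. Suppose that*
$$n\ge CD/\varepsilon\qquad\text{and}\qquad 3\le b\le(1-\varepsilon)(K-q)n .$$
*Then Elenchos has time $n$ and uses $O(D)$ rounds. For every batch, with probability at least $1-\beta$ over the seed, every attack results in*
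$$\|\hat{\mathbf g}-\bar{\mathbf g}\|\le\delta:=\frac{C\,D\,L^{5/2}}{\varepsilon N}.\tag{3}$$

**Remark 2.** Elenchos makes no attempt to keep the fraction of distorted entries small, which is the objective of Aspis. It certifies only their average.

### 4.3 Optimal Adversarial Strategies

The batch size in Theorem 1 is essentially the largest possible. If $q$ workers stay silent, at most $(K-q)n$ gradients are ever computed. The next theorem shows that the error is also optimal, up to logarithms, when $d\le q$ (see Appendix A.4).

**Theorem 2.** *Consider any protocol with time $n$, and let $d=1$.*

*(a) If $q\ge50$ and $b\ge N/5$, then for some batch the batch error is at least $q/(40N)$ with probability at least $0.45$.*

*(b) For some distribution on $\{0,1\}$, the population error is at least $q/(20N)$ with probability at least $0.45$.*

Call a protocol *passive* if, for each seed, the set $F_i$ of workers that receive sample $i$ in an attack-free run does not depend on the gradients. A passive protocol may use any number of rounds and may react to disagreements in any way. All fixed assignments are passive, including those of DRACO, DETOX, ByzShield and Aspis, whatever the decoder. So are spot checks whose locations are read from the seed. The following theorem is proved in Appendix A.5.

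**Theorem 3.** *Consider a passive protocol with time $n$. Let $q\ge C$ and $p=q/(2K)$. For some distribution on $\{-1,1\}$, the population error is at least $\Delta/2$ with probability at least $1/4$, where we may take*

*(a) $\Delta=\frac1{16}\sqrt{qp^r/N}$, if $|F_i|\le r$ for all samples and seeds;*

*(b) $\Delta=\frac18\sqrt{u/N}$ with $u=\dfrac{\ln q}{2\ln(1/p)}$, in general.*

## 5 Population Error Evaluation

Now let the gradients be i.i.d. from an unknown distribution on the unit ball.

**Corollary 1.** *Let $D=d+q+\ln N$. Suppose that $n/D\to\infty$ and $N/(D^2\ln^5N)\to\infty$. Then the minimax mean squared population error over protocols with time $n$ is*
$$\frac{1+o(1)}{(K-q)n}.$$

*Proof.* Apply Theorem 1 with $\beta=N^{-2}$ and the largest permitted $b$. Let $\varepsilon\to0$ slowly enough that $n\ge CD/\varepsilon$ and $\delta=o(N^{-1/2})$. The root mean squared error is then at most $b^{-1/2}+\delta+2\sqrt\beta$.

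Conversely, $q$ silent workers leave at most $k=(K-q)n$ samples. The minimax risk for the mean of $k$ i.i.d. signs is $(1+\sqrt k)^{-2}$ [Hodges and Lehmann, 1950]. ∎

At the price of a constant factor, the dimension can be removed altogether. We audit only a subspace of dimension $\tilde O(K)$. Outside it, every direction has so little variance that robust aggregation loses only a constant factor (see Appendix A.6).

**Theorem 4.** *Let $\beta\in(0,1/2]$, $L=\ln(N/\beta)$ and $n\ge CKL^9$. For every $d$ and every $q<K/2$, there is a protocol with time $n$ and polynomial work at the PS whose population error is at most $C\sqrt{\ln(1/\beta)/N}$ with probability at least $1-\beta$.*

By Theorem 2(b), error $O(N^{-1/2})$ requires $n=\Omega(q^2/K)$. The condition on $n$ is therefore optimal up to logarithms when $q=\Theta(K)$. The table compares the schemes for $q=\alpha K$ with fixed $\alpha\in(0,1/2)$ and large $K$.

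| Scheme | Population error |
|---|---|
| Passive with constant $r$ (robust aggregation, DETOX, ByzShield, Aspis) | $\Omega(1/\sqrt n)$ |
| DRACO ($r=2q+1$) | $\Theta(1/\sqrt n)$ |
| Any passive scheme | $\Omega(\sqrt{\ln K/(Kn)})$ |
| Elenchos, any $d$, $n\ge\tilde\Omega(K)$ | $O(1/\sqrt{Kn})$ |
| Elenchos, $d\le K$, $n\ge\tilde\Omega(K)$ | $(1+o(1))/\sqrt{(K-q)n}$ |

## 6 Guarantees for a Full Training Run

An adversary that knows all future randomness might steer the model toward a point where the seed fails. The error in (3) grows only polylogarithmically in $1/\beta$, so we can rule out all such points at once.

Let the parameters lie in a ball of radius $R$, on which all gradients have norm at most one. Suppose that each $l_i$ is $\lambda$-strongly convex and $H$-smooth. Fix $T$ batches and learning rates $\eta_t\le1/H$, and let $\mathbf w_t^\circ$ be the iterates of fault-free projected SGD.

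Let $\mathcal W$ be a $1/(HN)$-net of the ball with $|\mathcal W|\le(1+2RHN)^d$. The protected run $\mathbf w_t$ has the same starting point. In each iteration it calls Elenchos, always with the same seed, at the net point nearest to $\mathbf w_t$.

**Corollary 2.** *Suppose that the hypotheses of Theorem 1 hold with $\beta/(T|\mathcal W|)$ in place of $\beta$, and let $\delta$ be the resulting bound. With probability at least $1-\beta$ over the seed, every attack on the entire run satisfies*
$$\|\mathbf w_t-\mathbf w_t^\circ\|\le(\delta+1/N)/\lambda\qquad\text{for all }t\le T.$$

*Proof.* By a union bound, (3) holds for all $T$ batches at all net points. A projected gradient step is $(1-\lambda\eta_t)$-Lipschitz, so
$$\|\mathbf w_{t+1}-\mathbf w_{t+1}^\circ\|\le(1-\lambda\eta_t)\|\mathbf w_t-\mathbf w_t^\circ\|+\eta_t(\delta+1/N).$$
The claim follows by induction. ∎

With the other parameters fixed, this deviation is $\tilde O(1/N)$, whereas the sampling noise of a batch is of order $N^{-1/2}$.

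## 7 Conclusions and Future Work

We have shown that a PS with no secrets can make omniscient Byzantine workers asymptotically as harmless as crashed ones. Consistency checks on a fixed assignment cannot achieve this. Checks selected by the reports themselves can.

Our results are theoretical, and we have not optimized the constants or logarithms. We do not know whether the term $d/N$ in the batch error is necessary when $d\gg q$. A practical version would need fewer rounds, less communication and a faster certificate search.

## A Appendix

### A.1 Asymptotic Complexity

We assume exact real arithmetic. Each worker evaluates and transmits at most $n$ gradients. One certificate search computes at most $J\ell Zb$ hash values, each in $O(\ell)$ operations. In Theorem 1 we have $1/\gamma\le N$, there are at most $2(m+q)$ searches, and step 3 is a linear program. The length of the seed and the work of the PS are therefore polynomial in $N$, $d$ and $\ln(1/\beta)$.

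### A.2 Proof of Lemma 1

The right side of (2) lies in $[0,1]$, because $b\ge3$ and $\gamma\le1/2$.

Each $h_{\rho,t}$ takes uniform and pairwise independent values. Indeed, for two distinct tuples, the difference of the values modulo one is a nonzero integer combination of the $\theta_{\rho,t,s}$, and is therefore uniform. The offset $\theta_{\rho,t}$ makes the first value uniform and independent of this difference. Different functions $h_{\rho,t}$ are independent.

**(a)** Round each number $1+2\gamma+(a_i-\bar a)/2$ down to a multiple $v_i$ of $\gamma$. Then $v_i\in[0,3]$, and the mean of $v$ lies in $[1+\gamma,2]$. As $a$ varies, at most $(4/\gamma)^b$ vectors $v$ arise.

For each $\rho$, the search starts with the $Z$ prefixes $(i_0)$. At step $t$ it tries all $Zb$ extensions and keeps the first $Z$ that satisfy $h_{\rho,t}(i_0,\dots,i_t)<v_{i_t}/b$. If there are fewer than $Z$, it abandons this $\rho$. Any tuple that survives $\ell$ steps satisfies (2) with $c=\bar a$. The search depends on $a$ only through $v$.

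Fix $v$ and $\rho$, and condition on the steps before $t$. The number of valid extensions is a sum of pairwise independent indicators with mean in $[(1+\gamma)Z,2Z]$. Its variance is thus at most $2Z$. By Chebyshev's inequality, it is below $Z$ with probability at most $2/(\gamma^2Z)\le1/(2\ell)$.

So each $\rho$ is abandoned with probability at most $1/2$, independently of the others. The probability that the search fails for some $v$ is at most $(4/\gamma)^b2^{-J}\le\beta$.

**(b)** Let $c^*=\bar a+6\gamma$. If $c^*>1$, there is nothing to prove. Otherwise, a certificate for any $c\ge c^*$ is also one for $c^*$. The expected number of certificates for $c^*$ is
$$JZ\Big(1+2\gamma+\frac{\bar a-c^*}2\Big)^\ell=JZ(1-\gamma)^\ell\le JZ\Big(\frac{\gamma\beta}b\Big)^{C_0}.$$
The product $JZ$ is at most $C_0$ times a fixed power of $b/(\gamma\beta)$. So the expectation is at most $\beta$ for large $C_0$, and Markov's inequality finishes the proof. ∎

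### A.3 Proof of Theorem 1

**Parameters.** Set
$$m=\lceil C_1D\rceil,\qquad\beta'=\frac\beta{2m+4},\qquad M=\sqrt{2\ln\frac{2mb}{\beta'}},\qquad\gamma=\frac{C_2mL^2}{\varepsilon N}.$$
We choose $C_1\ge400$, then $C_2$, then $C$, each sufficiently large. In particular $m\le n$, so $\ln(1/\beta')\le2L$ and $M=O(\sqrt L)$.

If $\gamma>1/2$, then $\delta\ge1$ and the PS may simply output $\mathbf 0$. Otherwise use the certificates of Section 4.1 with parameters $(\gamma,\beta')$. There are $f_{\rm tot}=2\ell(m+q)$ committees, and we take $r=\lceil\log_2(Kf_{\rm tot}/\beta')\rceil$. Since $\gamma\ge1/N$, we have $\ell=O(L/\gamma)$ and $r=O(L)$, with constants independent of $C_2$.

**Time.** Each failed attempt expels an adversary. There are therefore at most $m+q$ attempts and $O(D)$ rounds. Step 2(c) takes time at most $\lceil2\ell r/K\rceil$, and the arbitrations take total time at most $q$.

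While $k$ workers are active, each owns $\lfloor b/k\rfloor$ or $\lceil b/k\rceil$ samples. Going from $k$ to $k'<k$ active workers thus takes time at most $b/k'-b/k+2$. At least $K-q$ workers stay active. By telescoping, step 1 and all reassignments together take time at most $b/(K-q)+2q+1$. The total time is at most
$$\frac b{K-q}+3q+1+(m+q)\Big(1+\frac{2\ell r}K\Big)\le(1-\varepsilon)n+O(m)+O\Big(\frac{\varepsilon n}{C_2}\Big)\le n.$$

**Good seeds.** Let $a^{(j)}_i$ be $\langle\mathbf u_j,\mathbf g_i\rangle/M$ clipped to $[-1,1]$. These tables are formed from the true gradients and are independent of the hash functions. Consider the following events, none of which refers to the attack.

- **E1.** The search succeeds on every table. By Lemma 1(a), this fails with probability at most $\beta'$.
- **E2.** The conclusion of Lemma 1(b) holds for all $2m$ tables $\pm a^{(j)}$. This fails with probability at most $2m\beta'$.
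- **E3.** Every set of $q$ workers contains fewer than $q$ committees. By (1), this fails with probability at most $(Kf_{\rm tot}2^{-r})^q\le\beta'$.
- **E4.** $|\langle\mathbf u_j,\mathbf g_i\rangle|\le M$ for all $i$ and $j$. By the Gaussian tail bound, this fails with probability at most $\beta'$.
- **E5.** $\|U\|\le2\sqrt m$, and $\|U\mathbf v\|_1\ge0.7m\|\mathbf v\|$ for all $\mathbf v$.

For E5, the standard bound $\Pr[\|U\|>\sqrt m+\sqrt d+t]\le e^{-t^2/2}$ handles the first condition. For a fixed unit vector $\mathbf v$, the quantity $\|U\mathbf v\|_1$ is a $\sqrt m$-Lipschitz function of a standard Gaussian vector, with mean $m\sqrt{2/\pi}>0.79m$. It is therefore below $0.75m$ with probability at most $e^{-0.0008m}$. Take a union bound over a $1/40$-net of the sphere with at most $81^d$ points. When $\|U\|\le2\sqrt m$, moving to the net changes $\|U\mathbf v\|_1$ by at most $0.05m$. Hence E5 fails with probability at most $\beta'$ for large $C_1$.

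All five events hold with probability at least $1-(2m+4)\beta'=1-\beta$. Fix such a seed and any attack.

**Recorded values.** By E1, the protocol records all of $y_1,\dots,y_m$. Let $I$ be the set of $j$ whose successful attempt used a committee with no honest member. Different attempts use different groups, so $|I|<q$ by E3.

Let $j\notin I$. Honest workers are never expelled, so each sample in the two certificates was recomputed by an honest worker and matched the table. The certificates are therefore valid for $(a^{(j)},c)$ and $(-a^{(j)},-c)$. By E2 and E4,
$$|y_j-\langle\mathbf u_j,\bar{\mathbf g}\rangle|\le6M\gamma\qquad(j\notin I).\tag{4}$$

**Decoding.** Let $\bar{\mathbf g}+\mathbf e$ be the minimizer in step 3, and let $\mathbf z=\mathbf y-U\bar{\mathbf g}$. Minimality and the triangle inequality give
$$\|\mathbf z\|_1\ge\|\mathbf z-U\mathbf e\|_1\ge\|\mathbf z_I\|_1-\|(U\mathbf e)_I\|_1+\|(U\mathbf e)_{I^c}\|_1-\|\mathbf z_{I^c}\|_1 .$$
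Together with (4), this yields
$$\|U\mathbf e\|_1-2\|(U\mathbf e)_I\|_1\le2\|\mathbf z_{I^c}\|_1\le12mM\gamma .$$
By E5 and $m\ge400q$, we have $\|(U\mathbf e)_I\|_1\le2\sqrt{qm}\,\|\mathbf e\|\le0.1m\|\mathbf e\|$. The left side above is thus at least $0.5m\|\mathbf e\|$. Hence
$$\|\mathbf e\|\le24M\gamma=O\Big(\frac{DL^{5/2}}{\varepsilon N}\Big).$$
Projection onto the unit ball does not increase the distance to $\bar{\mathbf g}$. ∎

### A.4 Proof of Theorem 2

Fix the seed and run the protocol without an attack on all-zero gradients. Let $o$ be the output, and let $F_i$ be the set of workers that receive sample $i$. Then $\sum_i|F_i|\le N$.

For an input $x$ with entries in $\{0,1\}$, put $W(x)=\bigcup_{i:x_i=1}F_i$. If $|W(x)|\le q$, the adversary corrupts $W(x)$ and always reports zero. By induction over the rounds, this reproduces the all-zero run, and the output is $o$.

For (a), place $s=\lfloor qb/(10N)\rfloor$ ones uniformly at random and let $\tau=s/b$. The hypotheses give $s\ge1$, so $\tau\ge q/(20N)$. For (b), let the entries be i.i.d. with mean $\tau=q/(10N)$. In both cases $\mathbb E|W(x)|\le\tau N\le q/10$, so the attack is available with probability at least $0.9$.

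Let $\pi$ be the probability over the seed that $|o|\ge\tau/2$. On the zero input, the error is at least $\tau/2$ with probability at least $\pi$. On the random input, it is at least $\tau/2$ with probability at least $0.9(1-\pi)$. One of these two numbers exceeds $0.45$. In case (a), averaging over the random input yields a fixed batch. ∎

### A.5 Proof of Theorem 3

Fix the seed and ignore the samples with $F_i=\emptyset$. Since $\sum_i|F_i|\le N$, at most $N$ samples remain. For sign vectors $x$ and $y$, let
$$W(x,y)=\bigcup_{i:\,x_i\ne y_i}F_i .$$
If $|W(x,y)|\le q$, then on input $x$ the adversary can reproduce the attack-free run on $y$. It corrupts $W(x,y)$ and answers according to $y$.

Let $E$ be the set of inputs whose attack-free output is at most $\Delta/2$. Let $E^+$ be the set of $x$ with $|W(x,y)|\le q$ for some $y\in E$. Write $P_t$ for the law of i.i.d. signs with mean $t$. We will show that
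$$P_0(E^c)+P_\Delta(E^+)\ge1/2.\tag{5}$$
Under the respective law, each of these events forces an error of at least $\Delta/2$. Averaging (5) over the seed therefore proves the theorem. We may assume $E\ne\emptyset$.

**A smoothed distance to $E$.** Let $S$ contain each worker independently with probability $p$, and define
$$\phi(x,S)=\min\Big\{1,\ \frac4q\min_{y\in E}|W(x,y)\setminus S|\Big\},\qquad\Phi(t)=\mathbb E_{X\sim P_t}\mathbb E_S\,\phi(X,S).$$
We have $\phi=0$ on $E$. We have $\phi=1$ if $x\notin E^+$ and $|S|\le3q/4$. Since $\mathbb E|S|=q/2$, Chebyshev's inequality gives $\Pr[|S|>3q/4]\le8/q$. Hence
$$\Phi(0)\le P_0(E^c),\qquad\Phi(\Delta)\ge1-P_\Delta(E^+)-8/q .$$
For $q\ge32$, it now suffices to prove $\Phi(\Delta)-\Phi(0)\le1/4$.

We use two properties of $\phi$. First, changing the membership of one worker in $S$ changes $\phi$ by at most $4/q$. The Efron–Stein inequality then gives, for every $x$,
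$$\operatorname{Var}_S\phi(x,S)\le Kp\,(4/q)^2=8/q.\tag{6}$$
Second, if $F_i\subseteq S$, then $\phi(x,S)$ does not depend on $x_i$.

**The derivative.** In both cases $\Delta\le1/2$. For $t\in[0,\Delta]$,
$$\Phi'(t)=\mathbb E\Big[\phi\sum_iz_i\Big],\qquad z_i=\frac{X_i-t}{1-t^2}.$$
The $z_i$ are centered, have variance at most $2$, and are independent of each other and of $S$.

For $k>0$, let $I_k=\{i:|F_i|\le k\}$. Put $\xi_i=1-p^{-|F_i|}\mathbf 1[F_i\subseteq S]$. Then $\mathbb E\xi_i=0$, and $\mathbb E\xi_i^2\le p^{-k}$ for $i\in I_k$. The second property of $\phi$ gives $\mathbb E\big[\phi\,z_i\mathbf 1[F_i\subseteq S]\big]=0$. Therefore
$$\mathbb E\Big[\phi\sum_{i\in I_k}z_i\Big]=\mathbb E\Big[\phi\sum_{i\in I_k}z_i\xi_i\Big]=\mathbb E\Big[(\phi-\mathbb E_S\phi)\sum_{i\in I_k}z_i\xi_i\Big].$$
The products $z_i\xi_i$ are pairwise orthogonal. By (6) and the Cauchy–Schwarz inequality,
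$$\mathbb E\Big[\phi\sum_{i\in I_k}z_i\Big]\le\sqrt{8/q}\,\sqrt{2Np^{-k}}=4\sqrt{\frac N{qp^k}}.\tag{7}$$

**(a)** With $k=r$, the set $I_k$ contains all samples. Then (7) gives $\Delta\,\Phi'(t)\le1/4$.

**(b)** Take $k=u$, so that $p^u=q^{-1/2}$. The bound (7) equals $4\sqrt N\,q^{-1/4}$. Since $u\le\ln q$, this is at most $\sqrt{N/u}$ for large $q$.

At most $N/u$ samples lie outside $I_u$. Their contribution to $\Phi'(t)$ is
$$\mathbb E\Big[\big(\phi-\tfrac12\big)\sum_{i\notin I_u}z_i\Big]\le\tfrac12\sqrt{2N/u}.$$
Thus $\Phi'(t)\le2\sqrt{N/u}$, and again $\Delta\,\Phi'(t)\le1/4$. ∎

### A.6 Proof of Theorem 4

We use two published results.

**Fact 1** [Tropp, 2015, Theorem 7.7.1]. Let $Z_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(Z_i)\le1$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $t\ge\sqrt{\|V\|}+1/3$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$

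**Fact 2** [Diakonikolas et al., 2020, at a constant contamination rate]. There are a constant $c_0>0$ and a deterministic polynomial-time estimator with the following property. Draw $f$ i.i.d. vectors with covariance $\Sigma$. With probability at least $1-e^{-c_0f}$, however at most $c_0f$ of them are then replaced, the estimate is within $O\big(\sqrt{\operatorname{tr}\Sigma/f}+\sqrt{\|\Sigma\|}\big)$ of the true mean.

Set $f=K\lceil C_3L\rceil$ with $C_3$ large, and $k=\lceil10f\ln(40f/\beta)\rceil=O(KL^2)$. The protocol has three phases. Each uses fresh samples and time at most $n/3$.

**Phase 1: choosing the subspace.** All workers compute the same $k$ gradients, and the PS recovers them exactly by majority vote. Let $\Pi$ be the orthogonal projection onto their span, and let $\Gamma=\mathbb E[\mathbf g\mathbf g^\top]$. We claim that, with probability at least $1-\beta/5$,
$$\mathbf v^\top\Gamma\mathbf v\le1/f\quad\text{for all unit vectors $\mathbf v$ with }\Pi\mathbf v=\mathbf 0.\tag{8}$$
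This is a standard step in the analysis of Nyström methods [Rudi et al., 2015], and we include the argument.

Assume $\|\Gamma\|>1/f$, since otherwise (8) is trivial. Put
$$\mathbf x_i=(\Gamma+I/f)^{-1/2}\mathbf g_i,\qquad Q=\mathbb E[\mathbf x_i\mathbf x_i^\top],\qquad Z_i=Q-\mathbf x_i\mathbf x_i^\top .$$
Then $\|\mathbf x_i\|^2\le f$, $\operatorname{tr}Q\le f$ and $1/2\le\|Q\|\le1$. Apply Fact 1 with $V=kfQ$ and $t=k/2$. It shows that $\lambda_{\max}(\sum_iZ_i)<k/2$, except with probability at most $8fe^{-k/(10f)}\le\beta/5$.

For $\mathbf v$ as in (8), the vector $(\Gamma+I/f)^{1/2}\mathbf v$ is orthogonal to every $\mathbf x_i$. Evaluating the quadratic form of $\sum_iZ_i$ at this vector gives
$$k\,\mathbf v^\top\Gamma\mathbf v<\tfrac k2\big(\mathbf v^\top\Gamma\mathbf v+1/f\big),$$
which proves (8).

**Phase 2: inside the subspace.** Apply Theorem 1 to the projected gradients $\Pi\mathbf g_i$, in dimension at most $k$. Use time $\lfloor n/3\rfloor$, slack $\varepsilon=1/2$, failure probability $\beta/5$ and a batch of size $\Theta(N)$. The batch error is $O(KL^{9/2}/N)$. This is $O(N^{-1/2})$, because $N\ge CK^2L^9$.

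By McDiarmid's inequality, the batch mean is within $O(\sqrt{\ln(1/\beta)/N})$ of $\Pi\boldsymbol\mu$, except with probability $\beta/5$.

**Phase 3: outside the subspace.** Draw one group of $f$ committees of size at most $r_0=\lceil3/c_0\rceil$. By (1), every set of $q$ workers contains at most $c_0f$ of them, except with probability $2^{K+f-3f}\le2^{-f}\le\beta/5$.

Give each committee its own file of $\nu=\lfloor N/(6r_0f)\rfloor$ samples. This takes time at most $n/6$. Arbitrate until no two active workers disagree, which takes time at most $q\le n/6$. For each file, take the average reported by any active member of its committee, or zero if there is none. This average is correct whenever the committee has an honest member, so at most $c_0f$ of the averages are wrong.

Apply $I-\Pi$ to these averages. Conditionally on Phase 1, the correct projected averages are i.i.d. with mean $(I-\Pi)\boldsymbol\mu$. Their covariance has trace at most $1/\nu$ and, by (8), norm at most $1/(\nu f)$. Fact 2 recovers $(I-\Pi)\boldsymbol\mu$ within $O(1/\sqrt{\nu f})=O(N^{-1/2})$, except with probability $e^{-c_0f}\le\beta/5$.

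The PS outputs the sum of the estimates from Phases 2 and 3. A union bound over the five failure events completes the proof. ∎
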